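# A Short Proof of Convergence for Distributed Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

### Abstract

Hatano and Yoshida (2015) stated that their method DMW-LP solves the LP relaxation of a distributed constraint optimization problem with average error $O(\sqrt{n\log d/T})$, for $n$ variables, $d$ assignments, and $T$ rounds. We give a self-contained proof, with constant 3, for every $T\ge 1$. Its core is a single line about the ratio of two consecutive probabilities. This line replaces both the potential argument and the second-order logarithm lemma of the standard analysis. It also yields the guarantee for their second method, DMW-Game.

## Introduction

In the *distributed constraint optimization problem* (DCOP for short), agents on a network choose values so as to minimize a sum of pairwise costs. Hatano and Yoshida (2015) proposed DMW-LP, in which every agent runs the multiplicative weights method on its own block of a subgradient of the linear programming (LP for short) relaxation. Their main result, Theorem 2 of their paper, bounds the error of this method. They omit its proof, describing it as a complicated modification of the proof for one simplex.

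The simplest proof we can assemble from the literature bounds the error by the sum of the agents' regrets, and then bounds each regret. The first step is standard. See Hazan (2006) for one simplex, and Gaillard and Gerchinovitz (2015) for exponential updates on a product of simplices. The second step is the analysis of Cesa-Bianchi, Mansour, and Stoltz (2007, Lemmas 1 and 2); see also Arora, Hazan, and Kale (2012). It has three parts:

- a calculus lemma, $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$;
- a lower bound on a potential, the total weight, using that lemma;
- an upper bound on the potential, using $\ln z\le z-1$.

Freeman et al. (2020) dispense with the potential, but they keep the calculus lemma, and they change the update by centering the costs.

In this paper, we keep the first step and replace all three parts of the second by one line, without changing the update. The idea is to expand the *old* probability divided by the *new* one. One minus this ratio is exactly the regret of the round times a factor close to the step size. Hence $\ln z\le z-1$ already points in the right direction, and no other estimate of the logarithm is needed. Telescoping the logarithms of probabilities is not new (Freund and Schapire 1999; Orseau, Lattimore, and Legg 2017), and the argument closest to ours is that of Freeman et al.

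Either proof also needs the subgradients to be bounded. We derive this from the normalization of the costs, without LP duality.

We analyze DMW-LP as Hatano and Yoshida specify it in their text, where the agents' costs are the blocks of one subgradient of the LP objective. Their pseudocode does not ensure this property. We show how to ensure it locally, and we give a two-variable instance on which the theorem fails without it.

## Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\triangle_k$ for the set of probability vectors with $k$ entries. Applying $\ln z\le z-1$ to $1/z$ gives the form we use: $\ln z\ge 1-1/z$ for $z>0$.

### Distributed Constraint Optimization Problems

An instance consists of a simple graph $([n],E)$, a domain $D_i$ of size $d_i$ for each agent $i$, and a non-negative cost function $f_{i,j}$ on $D_i\times D_j$ for each edge. We set $f_{j,i}(b,a)=f_{i,j}(a,b)$. Agent $i$ talks only to its set of neighbors $N(i)$.

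For an assignment $\boldsymbol x$, let $f_i(\boldsymbol x)=\sum_{j\in N(i)}f_{i,j}(x_i,x_j)$, so that the total cost is $\frac12\sum_i f_i(\boldsymbol x)$. As in (Hatano and Yoshida 2015), costs are scaled so that $f_i(\boldsymbol x)\in[0,1]$ for all $i$ and $\boldsymbol x$. Put $d=d_1\cdots d_n$ and $d_{\max}=\max_i d_i$. There is nothing to prove when $d=1$, so let $d\ge2$.

### The Multiplicative Weights Method

The method (the MW method for short) has a step size $\eta>0$. Agent $i$ starts from the uniform distribution $\boldsymbol p_i^1$ on $D_i$. In round $t$, it receives costs $v^t_{i,a}\in[-1,1]$, multiplies the weight of each value $a$ by $1-\eta v^t_{i,a}$, and normalizes:

$$
p^{t+1}_{i,a}=p^t_{i,a}\cdot\frac{1-\eta v^t_{i,a}}{1-\eta\langle\boldsymbol v^t_i,\boldsymbol p^t_i\rangle}. \tag{1}
$$

Its *regret* against $a$ in this round is $r^t_{i,a}=\langle\boldsymbol v^t_i,\boldsymbol p^t_i\rangle-v^t_{i,a}$.

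## DMW-LP: Analysis of the LP-Based Method

This section sets up the relaxation and the algorithm, and then proves the main theorem.

### LP Formulation

The relaxation chooses a point $\boldsymbol p=(\boldsymbol p_1,\dots,\boldsymbol p_n)$ of $\triangle=\triangle_{d_1}\times\dots\times\triangle_{d_n}$. For each edge it also chooses a *coupling* $\boldsymbol\mu_{i,j}$, that is, a distribution on $D_i\times D_j$ with marginals $\boldsymbol p_i$ and $\boldsymbol p_j$. With the couplings optimized, the objective is

$$
f(\boldsymbol p)=\sum_{(i,j)\in E}\ \min_{\boldsymbol\mu_{i,j}}\ \mathop{\mathbf E}_{(a,b)\sim\boldsymbol\mu_{i,j}}\big[f_{i,j}(a,b)\big]. \tag{2}
$$

Let $\boldsymbol p^*$ minimize $f$ over $\triangle$. Each term of (2) is convex, since a mixture of couplings is a coupling of the mixed marginals. Also $0\le f\le n/2$, since the product couplings give the expected total cost of a random assignment.

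### Computing and Bounding Subgradients

Let $\boldsymbol p\in\triangle$ have positive entries. A *subgradient* of $f$ at $\boldsymbol p$ is a vector $\boldsymbol v=(\boldsymbol v_1,\dots,\boldsymbol v_n)$ with

$$
f(\boldsymbol q)-f(\boldsymbol p)\ge\langle\boldsymbol v,\boldsymbol q-\boldsymbol p\rangle\qquad\text{for all }\boldsymbol q\in\triangle. \tag{3}
$$

A finite convex function has a subgradient at every relative interior point of its domain (Rockafellar 1970, Theorem 23.4). So the term of (2) for the edge $(i,j)$ has a subgradient $(\boldsymbol u_{i,j},\boldsymbol u_{j,i})$ at $(\boldsymbol p_i,\boldsymbol p_j)$. In practice, one takes an optimal dual solution of the edge's transportation problem (Cuturi and Doucet 2014; Hühnerbein et al. 2018).

Both endpoints know $\boldsymbol p_i$, $\boldsymbol p_j$, and $f_{i,j}$, so they can compute the same pair by a fixed rule. Agent $i$ then sets $\boldsymbol v_i=\sum_{j\in N(i)}\boldsymbol u_{i,j}$, and summing over the edges gives (3). What follows applies to every subgradient, however it is found.

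**Lemma 1.** *If $\boldsymbol v$ is a subgradient of $f$ at a point $\boldsymbol p$ with positive entries, then $v_{i,a}-v_{i,b}\le1$ for all $i\in[n]$ and $a,b\in D_i$.*

*Proof.* Obtain $\boldsymbol q$ from $\boldsymbol p$ by moving the whole mass $p_{i,b}$ from $b$ to $a$. The same move in the optimal couplings of the edges at $i$ gives couplings for $\boldsymbol q$. By (3) and the non-negativity of the costs,

$$
p_{i,b}(v_{i,a}-v_{i,b})\le f(\boldsymbol q)-f(\boldsymbol p)\le p_{i,b}\sum_{j\in N(i)}\max_{c\in D_j}f_{i,j}(a,c).
$$

The last sum is the value of $f_i$ when $x_i=a$ and each neighbor takes its maximizing value, so it is at most 1. Divide by $p_{i,b}$. □

### DMW-LP

Algorithm 1 shows the method up to its final rounding step, which plays no role in the theorem.

> **Algorithm 1** DMW-LP (before rounding)
>
> **Input:** A DCOP instance and a number of rounds $T$.
>
> 1. Let $\eta=\sqrt{\ln d/(nT)}$, and let every $\boldsymbol p_i^1$ be uniform.
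> 2. For $t=1,\dots,T$, each agent $i$:
>    - exchanges current distributions with its neighbors;
>    - computes its block $\boldsymbol v_i^t\in[-1,1]^{d_i}$ of a common subgradient $\boldsymbol v^t$ of $f$ at $\boldsymbol p^t$;
>    - updates its distribution by (1).
>
> **Output:** $\boldsymbol p'=\frac1T\sum_{t=1}^T\boldsymbol p^t$.

The range $[-1,1]$ required by the MW method is only a normalization. Adding a constant to a block does not affect (3). By Lemma 1, a block lies in this range once it is shifted to have sum zero, as Hatano and Yoshida's cost vectors do, or to have maximum zero.

The iterates stay positive automatically when $\eta<1$. When $\eta\ge1$, we require a shift that keeps them positive, so that the run is defined. The shift to maximum zero always does.

### A Proof of Convergence

**Theorem 2.** *For every $T\ge1$ and every choice of subgradients, Algorithm 1 satisfies*

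$$
\frac1T\sum_{t=1}^T\big(f(\boldsymbol p^t)-f(\boldsymbol p^*)\big)\le3\sqrt{\frac{n\ln d}{T}}.
$$

*Proof.* The right side is $3\eta n$. Since $0\le f\le n/2$, we may assume $\eta\le1/2$. For all $i$, $a$, and $t$, the update (1) gives

$$
\ln\frac{p^{t+1}_{i,a}}{p^t_{i,a}}\ \ge\ 1-\frac{p^t_{i,a}}{p^{t+1}_{i,a}}\ =\ \frac{\eta\,r^t_{i,a}}{1-\eta v^t_{i,a}}\ \ge\ \eta\,r^t_{i,a}-2\eta^2. \tag{4}
$$

The last step holds because $1/(1-\eta v^t_{i,a})$ is within $\eta/(1-\eta)\le2\eta$ of 1, and $|r^t_{i,a}|\le1$ by Lemma 1. Summed over $t$, the left side telescopes to $\ln(d_i\,p^{T+1}_{i,a})\le\ln d_i$. Hence

$$
\sum_{t=1}^T r^t_{i,a}\le\frac{\ln d_i}{\eta}+2\eta T. \tag{5}
$$

Using (3) with $\boldsymbol q=\boldsymbol p^*$, and then (5), we get

$$
\sum_{t}\big(f(\boldsymbol p^t)-f(\boldsymbol p^*)\big)
\le\sum_t\langle\boldsymbol v^t,\boldsymbol p^t-\boldsymbol p^*\rangle
=\sum_{i,a}p^*_{i,a}\sum_t r^t_{i,a}
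\le\frac{\ln d}{\eta}+2\eta nT=3\eta nT.\qquad\square
$$

Corollaries 3 and 4 of Hatano and Yoshida follow as in their paper.

**Corollary 3.** *The output $\boldsymbol p'$ lies in $\triangle$ and satisfies $f(\boldsymbol p')-f(\boldsymbol p^*)\le3\sqrt{n\ln d/T}$. This is at most $3\epsilon n$ when $T\ge\ln d_{\max}/\epsilon^2$.*

*Proof.* Apply Theorem 2, the convexity of $\triangle$ and $f$, and the bound $\ln d\le n\ln d_{\max}$. □

### The Need for a Common Subgradient

The following example is not part of the proof. It explains why we follow the text of Hatano and Yoshida rather than their pseudocode.

Take one edge with $D_1=D_2=\{0,1\}$, $f_{1,2}(0,b)=b$, and $f_{1,2}(1,b)=1/3$. With $\alpha=p_{1,1}$ and $\beta=p_{2,1}$, the LP objective and both agents' local objectives equal

$$
f=\alpha/3+\max(\beta-\alpha,0).
$$

The optimum is 0, and the starting point $\alpha=\beta=1/2$ has value $1/6$.

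- **Separate choices.** Their Algorithm 3 has each agent compute its own subgradient. In the coordinates $(\alpha,\beta)$, the vector $(1/3-s,\,s)$ is a subgradient at the start for every $s\in[0,1]$. If agent 1 takes $s=1/3$ and agent 2 takes $s=0$, then each sees a zero block, and neither ever moves.
- **Largest slope.** Their Algorithm 2 returns the direction of largest slope, which need not be a block of a subgradient. At any positive point, the optimal coupling has mass $\min(\alpha,\beta)>0$ on $(1,1)$. So the largest slope found by agent 1 is always $f_{1,2}(0,1)-f_{1,2}(1,1)=2/3$, and the routine gives value 0 a positive cost and value 1 a negative one. Thus $\alpha$ increases in every round, and $f\ge\alpha/3\ge1/6$ throughout.

In both cases the average error is at least $1/6$ for every $T$.

## DMW-Game: Analysis of the Game-Based Method

The same calculation gives Theorem 6 of Hatano and Yoshida. Let $\mathcal P^t$ be the product of the distributions $\boldsymbol p_1^t,\dots,\boldsymbol p_n^t$, and let $(a,\boldsymbol x_{-i})$ denote $\boldsymbol x$ with $x_i$ replaced by $a$. DMW-Game runs (1) with $\eta=\sqrt{\ln d_{\max}/T}$ and $v^t_{i,a}=\mathbf E_{\boldsymbol x\sim\mathcal P^t}[f_i(a,\boldsymbol x_{-i})]$.

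**Theorem 4.** *Let $0<\epsilon\le1$ and $T\ge9\ln d_{\max}/\epsilon^2$. Then $\mathcal P=\frac1T\sum_t\mathcal P^t$ is an $\epsilon$-approximate coarse correlated equilibrium. That is, for all $i\in[n]$ and $a\in D_i$,*

$$
\mathop{\mathbf E}_{\boldsymbol x\sim\mathcal P}\big[f_i(\boldsymbol x)-f_i(a,\boldsymbol x_{-i})\big]\le\epsilon.
$$

*Proof.* The costs lie in $[0,1]$, so $|r^t_{i,a}|\le1$. Also $\eta\le\epsilon/3<1/2$. Hence (4) and (5) hold as before. The expectation equals $\frac1T\sum_t r^t_{i,a}$, which is at most $3\eta\le\epsilon$ by (5). □

## Conclusions

We proved the convergence theorem for DMW-LP with its original update, step size, and rate, for every number of rounds and every choice of common subgradients. Beyond the definition of a subgradient, the proof uses one move of probability mass and one application of $\ln z\le z-1$. The same line (4) also gives the equilibrium guarantee for DMW-Game.

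## References

Arora, S.; Hazan, E.; and Kale, S. 2012. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing* 8(1):121–164.

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66:321–352. arXiv:math/0602629.

Cuturi, M., and Doucet, A. 2014. Fast computation of Wasserstein barycenters. In *Proceedings of the International Conference on Machine Learning (ICML)*. arXiv:1310.4375.

Freeman, R.; Pennock, D. M.; Podimata, C.; and Vaughan, J. W. 2020. No-regret and incentive-compatible online learning. In *Proceedings of the International Conference on Machine Learning (ICML)*. arXiv:2002.08837.

Freund, Y., and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29:79–103.

Gaillard, P., and Gerchinovitz, S. 2015. A chaining algorithm for online nonparametric regression. In *Proceedings of the Conference on Learning Theory (COLT)*. arXiv:1502.07697.

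Hatano, D., and Yoshida, Y. 2015. Distributed multiplicative weights methods for DCOP. In *Proceedings of the Twenty-Ninth AAAI Conference on Artificial Intelligence (AAAI)*. doi:10.1609/aaai.v29i1.9425.

Hazan, E. 2006. Approximate convex optimization by online game playing. arXiv:cs/0610119.

Hühnerbein, R.; Savarino, F.; Åström, F.; and Schnörr, C. 2018. Image labeling based on graphical models using Wasserstein messages and geometric assignment. *SIAM Journal on Imaging Sciences* 11(2). arXiv:1710.01493.

Orseau, L.; Lattimore, T.; and Legg, S. 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proceedings of the International Conference on Algorithmic Learning Theory (ALT)*. arXiv:1901.02230.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.
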